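# The Dimension-Free Complexity of Shuffle-Once Sampling in Nonconvex–Strongly-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle-once sampling draws one permutation of the data and reuses it in every epoch. We study what an arbitrary algorithm can achieve with such a stream in nonconvex–strongly-convex bilevel optimization with $n$ examples. We assume individually smooth examples with bounded deviations from their mean, count every visit to an example (used or skipped), and require guarantees independent of the dimension.

For small $\epsilon$ and $\epsilon^{-2}\log^4(1/\epsilon)\le n\le c\epsilon^{-4}$, finding an $\epsilon$-stationary point takes $\Theta(\sqrt n\,\epsilon^{-3})$ visits. For $n\ge C\epsilon^{-4}$ the cost falls to $O(\epsilon^{-3})$. The worst case over $n$ is $\Theta(\epsilon^{-5})$, which is slower than plain stochastic gradient methods with independent samples. The lower bound uses very high-dimensional instances. It holds for randomized algorithms with unlimited memory, for single-level problems, and even when the permutation is chosen with full knowledge of the instance. We also treat reshuffling every $P$ epochs. The main tool is a fixed smooth finite sum that acts as an adaptive adversary and learns the example order from the iterates.

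## 1 Introduction

Hyper-parameter optimization, data cleaning and many related tasks lead to the finite-sum bilevel problem

$$\min_x\ h(x):=f(x,y_x)\quad\text{s.t.}\quad y_x=\arg\min_y g(x,y),\tag{1}$$

where $f=\frac1n\sum_i f(\cdot;\xi_i)$ may be nonconvex and $g=\frac1n\sum_j g(\cdot;\zeta_j)$ is strongly convex in $y$. With independent samples, stochastic gradient methods reach $\|\nabla h\|\le\epsilon$ after $\tilde O(\epsilon^{-4})$ examples [3, 4]. Variance reduction lowers this to $\tilde O(\epsilon^{-3})$ [5].

Data loaders usually sweep through permutations instead. Li and Huang [1] analyze this regime for (1), covering both random-reshuffling and shuffle-once. Under an assumption on partial sums of gradients along the order, their method needs $O(n^q\epsilon^{-3})$ examples. The exponent $q\in[0,1]$ depends on the order, and they point to herding [7] as a way to reach $q=0$. This leaves open whether the factor $n^q$ comes from the analysis, the algorithm, or the sampling scheme. We ask: *how fast can any algorithm be when a permutation is reused, and can a well-chosen permutation replace independent sampling?*

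**Table 1: Number of examples visited to find an $\epsilon$-stationary point.** Our bounds are dimension-free and use Assumptions 4.1–4.4.

| Sampling | Algorithm | Range of $n$ | Visits |
|---|---|---|---|
| Independent | stocBiO [3], SOBA [4] | all | $\tilde O(\epsilon^{-4})$ |
| Independent | MRBO [5] | all | $\tilde O(\epsilon^{-3})$ |
| Permutations | WiOR-BO [1] | all | $O(n^q\epsilon^{-3})$ |
| Shuffle-once | **best possible (this work)** | $\epsilon^{-2}\log^4\frac1\epsilon\le n\le c\epsilon^{-4}$ | $\Theta(\sqrt n\,\epsilon^{-3})$ |
| Shuffle-once | **Algorithm 1 (this work)** | $n\ge C\epsilon^{-4}$ | $O(\epsilon^{-3})$ |
| Shuffle-once | **best possible (this work)** | worst case | $\Theta(\epsilon^{-5})$ |

Our **contributions**, all in the setting of Table 1, are as follows.

1. We prove matching upper and lower bounds for shuffle-once. The best dimension-free exponent for a single permutation is $q=1/2$, however the permutation is chosen. In the worst case over $n$, every shuffle-once algorithm is polynomially slower than stochastic gradient descent with independent samples.
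2. We quantify the cost of reshuffling only every $P$ epochs. For large $n\le c\epsilon^{-4}$ the complexity is $\min\{n\epsilon^{-2},\sqrt n\epsilon^{-3},n^{2/3}P^{1/3}\epsilon^{-2},P\epsilon^{-4}\}$, up to constants and a factor $\log^2n$ in the first term.
3. We show that a fixed smooth finite sum can force an algorithm to disclose examples it has just read, and can use these disclosures to decide which examples carry the next descent direction (Theorem 4.8).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. For a vector $w$, $w_+$ and $w_-=(-w)_+$ are its positive and negative parts. $\Pi_K$ is the orthogonal projection onto a subspace $K$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Only $\tilde O$ hides logarithms.

## 2 Related Works

**Bilevel Optimization.** Non-asymptotic rates for (1) appear in [2, 3]. Single-loop methods update $x$, $y$ and the solution of a linear system together [4]. Combined with the recursive estimator of SARAH and SPIDER [18, 19], they reach $O(n+\sqrt n\epsilon^{-2})$ under random access [6]. This rate is optimal for individually smooth sums when no bound on the deviations is imposed [17]. Our algorithm uses the same ingredients and changes the rule for selecting examples.

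**Sample-selection.** Gradient descent with random-reshuffling needs $O(n\epsilon^{-2}+\sqrt n\epsilon^{-3})$ examples on nonconvex sums [8]. Shuffled variance reduction is studied in [13, 14]. Safran and Shamir [9] separate shuffle-once from reshuffling for constant-step SGD, and Cha, Lee and Yun [10] give lower bounds for SGD under arbitrary permutations. The recent survey [12] notes that all the lower bounds it collects are specific to an algorithm. Closest in spirit is the work of Koren et al. [11], whose nonsmooth convex losses make the iterates of SGD record past examples. We need this effect for smooth losses and for every algorithm.

**Lower-bound techniques.** Chains and random rotations follow [15], and the gate that keeps one level active adapts a device of [16]. Hiding a direction under larger example-specific noise is the idea behind [17]. That an accurate average betrays its examples is the principle of fingerprinting [20]. We also use weighted majority [21], tubes with reversed flow outside them [22], and projection arguments for sets of positive reach [23].

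## 3 Reused Permutations in Bilevel Optimization

An *order* is a sequence $\pi_1,\pi_2,\dots$ in $[n]$. A *$P$-order* repeats one permutation for $P$ epochs, then another for $P$ epochs, and so on. With independent uniform permutations, $P=1$ is random-reshuffling and $P=\infty$ is shuffle-once. The two datasets follow orders $\pi$ and $\pi'$.

During *visit* $t$, an algorithm may make up to $Q$ adaptive queries to $f(\cdot;\xi_{\pi_t})$ and $g(\cdot;\zeta_{\pi'_t})$ at arbitrary points. It receives values, gradients, $\nabla_{xy}g$ and $\nabla_{yy}g$. The number $Q$ is arbitrary but independent of the dimension. The algorithm may use randomness and unlimited memory, and may know the orders in advance. Every visit is counted, including those with no query.

Let $\mathsf T_P(n,\epsilon)$ be the least number of visits with which some algorithm, run on uniformly random $P$-orders, guarantees $\mathbb E\|\nabla h(\hat x)\|\le\epsilon$. The guarantee must hold for all instances, in all dimensions, that satisfy the assumptions of Section 4.

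The hyper-gradient is $\nabla h(x)=\nabla_xf-\nabla_{xy}g\,u_x$ with $u_x=(\nabla_{yy}g)^{-1}\nabla_yf$, all evaluated at $(x,y_x)$. For $z=(x,y,u)$ define

$$V(z)=\big(\nabla_xf-\nabla_{xy}g\,u,\ \ \nabla_yg,\ \ \nabla_{yy}g\,u-\nabla_yf\big),$$

and let $V(z;\xi,\zeta)$ be its value on one pair of examples. A position of a permutation is *fresh* if no mini-batch has used it. Below, $\mathcal P$ projects $u$ onto the ball of radius $C_f/\mu$.

> **Algorithm 1: Variance reduction on fresh positions**
>
> **Input:** number of steps $K$, round length $s$, constant $\beta\in(0,1]$. Set $\eta=K^{-1/2}$ and $z_0=0$.
>
> For $k=0,\dots,K-1$:
> 1. If $s$ divides $k$, compute an anchor $v_k$. An *exact* anchor is $V(z_k)$, obtained from one epoch. A *sampled* anchor averages $V(z_k;\xi,\zeta)$ over a mini-batch of the next $s^2$ fresh positions.
> 2. Otherwise, let $v_k$ be $v_{k-1}$ plus the average of $V(z_k;\xi,\zeta)-V(z_{k-1};\xi,\zeta)$ over a mini-batch of the next $s$ fresh positions.
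> 3. Set $z_{k+1}=\mathcal P\big(z_k-\frac{\eta}{\|v_k\|+\eta}(\beta v_k^x,v_k^y,v_k^u)\big)$.
>
> **Output:** $x_k$ for a uniformly random $k<K$.

An exact anchor does not depend on the permutation, so it leaves fresh positions fresh.

### 3.1 Naming Trees

The lower bound goes through a game. In each round an adversary announces a set of examples, and the player must name enough members of that set that it has visited during the round. A strategy of the adversary is a tree.

A *naming tree* of depth $T$ has all its leaves at depth $T$. Each internal node $\omega$ has a nonempty set $H_\omega\subseteq[n]$ and an integer quota $1\le N_\omega\le|H_\omega|$. Its children are the pairs $(\omega,B)$ with $B\subseteq H_\omega$ and $|B|\ge N_\omega$. The tree has *price at most $R$* if

$$\sqrt{N_\omega}\,\frac{n}{|H_\omega|}\le R\quad\text{for every internal node }\omega.$$

Given an order, the root *opens* at time 1. If $\omega$ opens at time $t(\omega)$, then $(\omega,B)$ opens at the first $t\ge t(\omega)$ with $B\subseteq\{\pi_{t(\omega)},\dots,\pi_t\}$.

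Our adversary first collects many disjoint groups of names. If the player is fast, most groups lie in short arcs of the repeated permutation. The adversary then learns how these arcs are arranged and makes the player move repeatedly from one to another.

### 3.2 Single-Level and MiniMax Problems

Our hard instances have $f(x,y;\xi_i)=f_i(x)$ and $g=\mu y^2/2$. The lower bound therefore holds for single-level sums, and for the nonconvex–strongly-concave minimax problems with components $f_i(x)-\mu y^2/2$. The upper bound holds for both classes after dropping $u$, with $g=-f$ in the minimax case.

## 4 Theoretical Analysis

We use the regularity assumptions of [1], with fixed positive constants $\mu\le L$, $L'$, $C_f$, $A$ and $\Delta$.

**Assumption 4.1.** Each $f(\cdot;\xi)$ is $L$-smooth and $\|\nabla_yf(\cdot;\xi)\|\le C_f$.

**Assumption 4.2.** Each $g(\cdot;\zeta)$ is $L$-smooth and $\mu$-strongly convex in $y$. Its derivatives $\nabla_{xy}g$ and $\nabla_{yy}g$ are $L'$-Lipschitz.

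**Assumption 4.3.** At every point, each $\nabla f(\cdot;\xi)$, $\nabla g(\cdot;\zeta)$ and $\nabla^2g(\cdot;\zeta)$ is within $A$ of its mean over the dataset.

**Assumption 4.4.** We have $h(0)-\inf h\le\Delta$, and $\|y_x\|^2\le\Delta$ at $x=0$.

In the next three statements, $\epsilon$ is sufficiently small and the constants depend only on the parameters above. The threshold $n_0$ is an absolute constant.

**Theorem 4.5 (Upper bound).** *For all $n$ and $1\le P\le\infty$, Algorithm 1 with suitable parameters gives*

$$\mathsf T_P(n,\epsilon)=O\big(\min\{n\epsilon^{-2},\ \sqrt n\,\epsilon^{-3},\ n^{2/3}P^{1/3}\epsilon^{-2},\ P\epsilon^{-4}\}\big).$$

*There is a constant $C$ such that $\mathsf T_P(n,\epsilon)=O(\epsilon^{-3})$ whenever $n\ge C\epsilon^{-4}$.*

**Theorem 4.6 (Lower bound).** *There is $c>0$ with the following property. Let $n_0\le n\le c\epsilon^{-4}$ and $1\le P\le\infty$. Consider any algorithm that uses at most*

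$$c\,\min\Big\{\frac{n\epsilon^{-2}}{\log^2n},\ \sqrt n\,\epsilon^{-3},\ n^{2/3}P^{1/3}\epsilon^{-2},\ P\epsilon^{-4}\Big\}$$

*visits. Then there is a finite-dimensional instance satisfying Assumptions 4.1–4.4 on which, with probability at least $3/4$ over the algorithm's randomness, $\|\nabla h(\hat x)\|>2\epsilon$ for all $P$-orders simultaneously.*

Because all orders fail simultaneously, the bound also covers permutations chosen adaptively or computed offline from the instance.

**Corollary 4.7.** *If $\epsilon^{-2}\log^4(1/\epsilon)\le n\le c\epsilon^{-4}$, then $\mathsf T_\infty(n,\epsilon)=\Theta(\sqrt n\,\epsilon^{-3})$. For every $P$,*

$$\sup_n\mathsf T_P(n,\epsilon)=\Theta\big(\min\{P\epsilon^{-4},\epsilon^{-5}\}\big).$$

*Proof.* The first claim and the upper bound in the second follow directly from the two theorems. For the remaining lower bound take $n=\lfloor c\epsilon^{-4}\rfloor$. Then $n^{2/3}P^{1/3}\epsilon^{-2}$ has order $(P\epsilon^{-4})^{1/3}(\epsilon^{-5})^{2/3}$, which is at least the stated minimum. ∎

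**A plateau for shuffle-once.** Fix a large $n$. Gradient norm of order $n^{-1/4}$ is reached after $O(n^{3/4})$ visits, a small part of the first epoch. Improving this guarantee by a sufficiently large constant factor takes $\Omega(n^{1/4})$ full epochs.

**The exponent $q$.** For a single permutation, a dimension-free bound $O(n^q\epsilon^{-3})$ holds for all $n$ if and only if $q\ge1/2$. The value $q=0$ is impossible for every $P$. This does not contradict the conditional theorem of [1], or herding bounds whose constants depend on the dimension.

Theorem 4.6 rests on the following result, which turns a naming tree into an optimization problem.

**Theorem 4.8 (Simulation).** *There is an absolute constant $C_0$ with the following property. Let $n\ge n_0$ and $\log^2n\le R\le n^{1/3}$. Take a naming tree of depth $T\ge1$ and price at most $R$, and suppose*

$$C_0TR\,\epsilon^2\le L\Delta,\qquad C_0R\,\epsilon\le A.$$

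*For every algorithm using $t_*$ visits there is an instance satisfying Assumptions 4.1–4.4 on which the following holds with probability at least $3/4$. For every order $\pi$ that opens no leaf by time $t_*$, and every $\pi'$, the output has $\|\nabla h(\hat x)\|>2\epsilon$.*

## 5 Conclusion

In high dimension, a smooth nonconvex objective can learn a reused permutation, and no algorithm can prevent this without slowing down. This gives the rate $\sqrt n\,\epsilon^{-3}$ for shuffle-once in the range of Corollary 4.7, and the rate $\epsilon^{-5}$ in the worst case over $n$.

The results have limits. The dimension of our instances and the threshold $n_0$ are very large, and we do not determine the complexity in moderate dimension. The first term of Theorem 4.6 loses a factor $\log^2n$, and the drop near $n=\epsilon^{-4}$ is located only up to a constant factor. We do not treat conditional bilevel problems.

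## References

[1] J. Li and H. Huang. Provably faster algorithms for bilevel optimization via without-replacement sampling. NeurIPS, 2024.

[2] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[3] K. Ji, J. Yang and Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.

[4] M. Dagréou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[5] J. Yang, K. Ji and Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS, 2021.

[6] M. Dagréou, T. Moreau, S. Vaiter and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS, 2024.

[7] Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[8] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

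[9] I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[10] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.

[11] T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.

[12] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[13] G. Malinovsky, A. Sailanbayev and P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. arXiv:2104.09342.

[14] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov and A. Beznosikov. Variance reduction methods do not need to compute full gradients: improved efficiency through shuffling. arXiv:2502.14648.

[15] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

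[17] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[18] L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[19] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[20] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[21] N. Littlestone and M. Warmuth. The weighted majority algorithm. Inform. Comput. 108, 1994.

[22] M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 1989.

[23] H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93, 1959.

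## Appendix A: Proof for Theorems

Auxiliary symbols are local to each subsection. The constants $c,C>0$ may change from line to line.

### A.1 Proof for the Upper Bound

Here constants may depend on the parameters of the assumptions. The map $y_x$ is $L/\mu$-Lipschitz. Since products of bounded Lipschitz maps are Lipschitz, so are $u_x$ and $\nabla h$. Also $\|u_x\|\le C_f/\mu$. On the set $\{\|u\|\le C_f/\mu\}$, each $V(\cdot;\xi,\zeta)$ is $C$-Lipschitz and within $C$ of $V$.

Put $e_x=\|\nabla h(x)\|$, $e_y=\|y-y_x\|$, $e_u=\|u-u_x\|$ and $\mathcal R=e_x+e_y+e_u$. We use the potential $\mathcal G=h(x)-\inf h+\frac12e_y^2+\frac\phi2e_u^2$.

**Lemma A.1.** *For suitable constants $\phi,\beta\in(0,1]$, and with $\delta_k=\|v_k-V(z_k)\|$,*
$$\mathcal G_{k+1}\le\mathcal G_k-c\eta\mathcal R_k+C\eta(\delta_k+\eta).$$

*Proof.* Smoothness and strong convexity give $\|V\|\le C\mathcal R$ and

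$$\|V^x-\nabla h\|\le C(e_y+e_u),\quad\langle V^y,y-y_x\rangle\ge\mu e_y^2,\quad\langle V^u,u-u_x\rangle\ge\mu e_u^2-Ce_ye_u.$$

Let $\lambda=\eta/(\|v_k\|+\eta)$. The step has length at most $\eta$, the projection is nonexpansive, and $y_x,u_x$ move by at most $C\lambda\beta\|v_k^x\|$. Expanding the potential gives

$$\mathcal G_{k+1}-\mathcal G_k\le-\lambda\big[\beta e_x^2+\mu e_y^2+\phi\mu e_u^2-C\phi e_ye_u-C\beta(e_y+e_u)\mathcal R-C\mathcal R\delta_k\big]+C\eta^2.$$

Choose $\phi$ small and then $\beta$ small. By Young's inequality the bracket is at least $c\mathcal R^2-C\mathcal R\delta_k$.

If $\mathcal R\ge C'(\delta_k+\eta)$ for a large constant $C'$, then $\lambda\ge c\eta/\mathcal R$ and the claim follows. Otherwise it follows from $\mathcal G_{k+1}-\mathcal G_k\le C\eta\mathcal R+C\eta^2$, which holds for any step of length at most $\eta$. ∎

**Lemma A.2.** *Suppose mini-batches use at most $n/s$ positions of each permutation. Suppose also that anchors are exact or $s\ge1/\eta$. Then $\mathbb E\delta_k\le C\eta$.*

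*Proof.* The field is a sum of a term depending on $\xi$ and a term depending on $\zeta$, and we treat each separately. Condition on the contents of all positions used by earlier mini-batches. This determines the current iterate, because exact anchors do not depend on the permutations. The next mini-batch is then a uniform subset of the examples not yet used from its permutation.

If $n$ vectors have norm at most $b$, deleting at most $n/s$ of them changes their mean by at most $2b/s$. The differences in Step 2 have norm at most $C\eta$. So each increment has conditional bias at most $C\eta/s$ and conditional variance at most $C\eta^2/s$. Over at most $s$ steps, the biases sum to at most $C\eta$ and the martingale part has second moment at most $C\eta^2$.

Applied to the deviations from the mean, the same argument shows that a sampled anchor has bias and standard deviation at most $C/s\le C\eta$. ∎

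**Proof of Theorem 4.5.** Under the conditions of Lemma A.2, summing Lemma A.1 gives $\mathbb E\|\nabla h(\hat x)\|\le CK^{-1/2}$. So $K=\Theta(\epsilon^{-2})$ steps suffice. It remains to count visits.

*Exact anchors.* Take $s=\lfloor\max\{1,(n/P)^{1/3},\sqrt{n/K}\}\rfloor$. Each round spends one epoch on its anchor and draws its mini-batches from the next epoch. For $s=1$ there are no mini-batches. Otherwise each permutation supplies at most $\min\{s^2P,sK\}\le n/s$ positions. The cost is $2n\lceil K/s\rceil$. When $n=O(\epsilon^{-4})$ we have $s=O(K)$, and this gives the first three terms.

*Sampled anchors.* Take $s=\lceil\sqrt K\rceil$. There are at most $s$ rounds, each using at most $2s^2$ positions.

- If $n\ge2s^4$, the first $2s^3\le n/s$ visits suffice. The cost is $O(\epsilon^{-3})$, which also implies the first bound of the theorem.
- If $2s^3\le n<2s^4$, run $\lfloor n/(2s^3)\rfloor$ rounds on each permutation and then wait for the next one. This uses $O(s^4/n)$ permutations, hence $O(P\epsilon^{-4})$ visits.
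- If $n<2s^3$, exact anchors already give $O(n^{2/3}P^{1/3}\epsilon^{-2})=O(P\epsilon^{-4})$. ∎

### A.2 Proof for the Lower Bound

**Lemma A.3.** *For each integer $1\le E\le n/512$ there is a naming tree of depth $1536E$ and price at most $(n/E)^{1/3}$ with the following property. Whatever the opening time of the root, the root and a leaf cannot both open within a window of at most $En$ consecutive visits on which one permutation is repeated.*

*Proof.* Put $J=256E$ and $N=\lfloor(n/2J)^{2/3}\rfloor\ge1$. Then $JN\le n/2$.

*First phase ($J$ rounds).* In round $j$ the quota is $N$ and the announced set is $[n]\setminus(B_1\cup\dots\cup B_{j-1})$. The $N$ smallest named examples form the group $B_j$. The price is at most $2\sqrt N\le(n/E)^{1/3}$.

*Second phase ($5J$ rounds).* The quota is 1, and the announced set is a union of groups. Each round records the index of the group containing the smallest named example.

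A *labeling* is a map $\sigma:[J]\to\{0,\dots,16\}$ that takes each value at most $J/16$ times. A recorded index $j$ is a *jump* for $\sigma$ if $\sigma(j)$ is nonzero and differs from the last nonzero label recorded, if there is one. For every history and labeling, at most $J/8$ possible next indices are not jumps.

Let $Z=\sum_\sigma8^{-\mathrm{jumps}(\sigma)}$. Averaged over all $J$ possible next indices, the new value of $Z$ is at most $Z/4$. Hence at least $J/2$ indices give a new value at most $Z/2$. Announce the union of their groups. The price is at most

$$\frac{2n}{JN}\le8\Big(\frac n{2J}\Big)^{1/3}=\Big(\frac nE\Big)^{1/3}.$$

At a leaf, $Z\le17^J2^{-5J}$. So every labeling has at least $J(5-\log17)/3>64E$ jumps.

*A fast path has a labeling with few jumps.* Suppose a path from the root to a leaf opens within one window. Each example has a fixed position modulo $n$ in this window. Let $I_j$ be the shortest time interval containing the first visit in round $j$ to each member of $B_j$. The rounds are consecutive and the groups are disjoint. So the intervals are disjoint, and their left endpoints have distinct positions.

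Sort these $J$ positions around the cycle and call every $(J/16)$-th one a *cut*. There are 16 cuts, so the window contains at most $16E=J/16$ visits to cuts. Give label 0 to each group whose interval contains such a visit. Every other group lies strictly inside one of the 16 arcs between cuts, and we label it by that arc. Each arc receives fewer than $J/16$ groups, so this is a labeling.

The visits to the examples recorded in the second phase occur in nondecreasing time order. Between two of them with different nonzero labels, a cut is visited. So this labeling has at most $16E+1$ jumps, a contradiction. ∎

**Proof of Theorem 4.6.** Put $\bar K=L\Delta/(1536C_0\epsilon^2)$ and $\bar A=A/(C_0\epsilon)$, and define

$$E_-=\lceil n/\bar A^3\rceil,\qquad E_+=\big\lfloor\min\{n/\log^6n,\ \bar K^{3/2}/\sqrt n\}\big\rfloor.$$

For $n_0\le n\le c\epsilon^{-4}$, with $c$ and $\epsilon$ small, both terms of the minimum are at least $4\max\{1,n/\bar A^3\}$. Thus $E_-\le E_+\le n/512$. Let $E$ be $P$ clipped to $[E_-,E_+]$, and let $R=(n/E)^{1/3}$. Then

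$$\log^2n\le R\le\min\{\bar A,n^{1/3}\},\qquad ER\le\bar K.$$

Stack $M=\lfloor\bar K/(ER)\rfloor\ge1$ layers of the tree in Lemma A.3, making each leaf of one layer the root of a copy in the next. The resulting tree satisfies the hypotheses of Theorem 4.8.

Split the lifetime of each permutation into windows of $\min\{E,P\}$ epochs, followed by at most one shorter window. In every copy, a leaf opens in a later window than the root. So no $P$-order opens a final leaf during the first $M$ windows. The number of visits in these windows is at least

$$\tfrac12Mn\min\{E,P\}\ \ge\ \tfrac14\,\bar Kn^{2/3}E^{-2/3}\min\{E,P\}.$$

There are three cases.

- If $E=E_+\le P$, this is $\Omega(\min\{n\bar K/\log^2n,\ \sqrt n\bar K^{3/2}\})$.
- If $E=P$, it is $\Omega(n^{2/3}P^{1/3}\bar K)$.
- If $E=E_->P$, then $E\le2n/\bar A^3$, and it is $\Omega(P\bar A^2\bar K)$.

Theorem 4.8 completes the proof. ∎

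### A.3 Proof for the Simulation Theorem

From now on all constants are absolute and $n\ge n_0$ is large. Define

$$\operatorname{cl}(t)=\min\{1,t_+\},\qquad\psi(t)=\sin^2\big(\tfrac\pi2\operatorname{cl}(t)\big),\qquad\gamma(x)=\psi(2-\|x\|).$$

Both $\psi$ and $\gamma$ are $C$-smooth, and $\psi'\ge\min\{\psi,1-\psi\}$. A subspace $K$ is *invariant* for a function $F$ if $\nabla F(K)\subseteq K$.

Lemmas A.4–A.6 implement one node of the tree, and Lemma A.7 joins the nodes. A random rotation then handles arbitrary algorithms. Two auxiliary propositions are proved at the end.

Fix a node with set $H$ and quota $N$. Put $m=|H|$, $r=100\sqrt N$ and $\bar R=100R$. The price bound gives $r\le\bar R$ and $N\le n^{-1/3}m$, so $r^2\le m$. Let $\mathcal B=\{B\subseteq H:|B|\ge N\}$. Choose a basis $(a_i)_{i\in H}$ of $\mathbb R^m$ with

$$\Big\|\sum_i\beta_ia_i\Big\|^2=\sum_i\beta_i^2+r^{-2}\Big(\sum_i\beta_i\Big)^2.\tag{2}$$

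Example $i$ will reveal $a_i$. Let $V_S=\operatorname{span}\{a_i:i\in S\}$, and write $p^S=2\Pi_{V_S}p-p$ for the reflection of $p$ in $V_S$. Finally put $b^*=5\bar R\frac rm\sum_ia_i$, so that $\|b^*\|\le8\bar R$.

The first lemma builds a region around $b^*$ in which every point discloses at least $N$ examples. We call $\nu$ *normal* to a set $G$ at $p$ if $-\nu$ is the gradient at $p$ of a $C^1$ function that is minimized over $G$ at $p$.

**Lemma A.4.** *There are a compact set $G$, with $\{\|b-b^*\|\le\bar R/2\}\subseteq G\subseteq\{\|b\|\le10\bar R\}$, and a map $o:\mathbb R^m\to\mathbb R^{\mathcal B}$ such that the following hold for all $p\in G$, all normals $\nu$ at $p$, and all $S\subseteq H$.*

*(a) $\langle\nu,p-b^*\rangle\ge0$.*

*(b) $\langle\nu,p'-p\rangle\le C\|\nu\|\|p'-p\|^2$ if $p'\in G$ or $p'=p^S$.*

*(c) On $\mathbb R^m$, $o\ge0$ and $0.9\le\|o\|\le1$. The map $o$ is $Cm^2$-Lipschitz and its derivative is $Cm^5$-Lipschitz.*

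*(d) If $\operatorname{dist}(p,V_S)\le1/(20m)$, then $o(p)=o(p^S)$, and this vector is supported on subsets of $S$.*

*Proof.* All claims survive dilation by a factor at least 1, so we may replace $\bar R$ by $r$. For $b=\sum\beta_ia_i$ put $\ell_i=\langle a_i,b\rangle=\beta_i+\bar\beta$, where $\bar\beta=r^{-2}\sum\beta_i$.

*Step 1: a smooth count.* For $\theta\in[1,2]$ define

$$W_\theta(b)=\max_{c\in[0,1]^H}\Big\{\sum_ic_i(\ell_i-\theta)-\tfrac12\Big\|\sum_ic_ia_i\Big\|^2\Big\}.$$

The maximizer satisfies $c_i(\theta)=\operatorname{cl}(\ell_i-\vartheta(\theta))$, where $\vartheta(\theta)=\theta+r^{-2}\sum c_i(\theta)$. Solving this equation for $\theta$ shows that $\vartheta$ is increasing and 1-Lipschitz. As the conjugate of a 1-strongly convex function, $W_\theta$ is 1-smooth, with gradient $\sum c_i(\theta)a_i$. Put

$$W=W_1-W_2=\int_1^2\sum_ic_i(\theta)\,d\theta,\qquad G=\{b:W(b)\ge N+\tfrac12,\ \|b\|\le10r\}.$$

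Then $\nabla W=\sum d_ia_i$ with $d_i=c_i(1)-c_i(2)\ge0$. Since $W$ is nonnegative and 2-smooth, $\sqrt W$ is 1-Lipschitz.

At $b^*$ every $\ell_i$ is at least 5. Either $\vartheta(2)\ge3$ or all $c_i(2)=1$. In both cases $W(b^*)\ge\sum c_i(2)\ge r^2$. Hence $G$ contains the required ball.

*Step 2: the level set.* We claim that wherever $W(b)=N+\frac12$,

$$\|\nabla W\|\ge\tfrac14,\qquad0\le\langle\nabla W,b\rangle\le4r\|\nabla W\|,\qquad\langle\nabla W,b^*-b\rangle\ge0.\tag{3}$$

Suppose $\|\nabla W\|<1/4$, and put $\bar d=r^{-2}\sum d_i$. For $\theta<\theta'$ we have $\vartheta(\theta')-\vartheta(\theta)\ge\theta'-\theta-\bar d$. So the interval on which $0<c_i<1$ has length at most $d_i+\bar d<1$. Off this interval $c_i$ equals a single integer, and on it $c_i$ is within $d_i$ of that integer. Thus $W$ is within $\sum d_i(d_i+\bar d)=\|\nabla W\|^2$ of an integer, a contradiction.

Next, $\vartheta(2)\le2+W/r^2\le3$, so $d_i>0$ implies $1<\ell_i<4$. Together with $\sum d_i\le r\|\nabla W\|$ and $\ell_i(b^*)\ge5$, this proves the rest of (3).

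*Step 3: absent examples are not counted.* Let $\|b\|\le10r$, let $\vartheta$ be a real number, and put $c_i=\operatorname{cl}(\ell_i-\vartheta)$. Suppose $\vartheta\ge1+r^{-2}\sum c_i$ and at most $25N=r^2/400$ of the $c_i$ equal 1. Then

$$\ell_i-\vartheta\le\beta_i-1/m\quad\text{for all }i.\tag{4}$$

Otherwise $\bar\beta>\vartheta-1/m$, and so $\beta_i\le c_i+1/m$ whenever $c_i<1$. The remaining $\beta_i$ sum to at most $(r/20)\|b\|\le r^2/2$, by (2) and Cauchy–Schwarz. Hence $\bar\beta\le\vartheta-\frac12+r^{-2}$, a contradiction.

*Step 4: normals.* By (3), the gradients of the active constraints of $G$ are nonzero. When both are active, their cosine has absolute value at most $0.4$. By the KKT conditions, $\nu$ is a sum of nonnegative multiples of the active vectors among $-\nabla W(p)$ and $p$, each summand having norm at most $2\|\nu\|$. It suffices to treat these two vectors.

For $p$, both (a) and (b) hold because $\|b^*\|,\|p'\|\le\|p\|=10r$. For $-\nabla W(p)$, claim (a) is part of (3). If $p'\in G$, then $W(p')\ge W(p)$ gives $-\langle\nabla W(p),p'-p\rangle\le\|p'-p\|^2$, and (b) follows from (3).

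If $p'=p^S$, we may assume $\|p'-p\|\le1$, since otherwise (b) is trivial. The midpoint $\bar p\in V_S$ then has $W(\bar p)\le3N$. Each index with $c_i(1)=1$ contributes at least $1/2$ to $W$. So (4) applies at $\bar p$ with $\vartheta=\vartheta(1)$, and gives $\nabla W(\bar p)\in V_S$. As $p'-p\perp V_S$, smoothness yields $|\langle\nabla W(p),p'-p\rangle|\le\|p'-p\|^2$.

*Step 5: the output map.* Define $\vartheta^*(b)$ by $\sum_i\operatorname{cl}(\ell_i-\vartheta^*)=N+\frac12$. The solution is unique because the right side is not an integer. It is 1-Lipschitz in the sup norm of $(\ell_i)$, so each $\ell_i-\vartheta^*$ is 3-Lipschitz in $b$. Put

$$\alpha_i=\tfrac\pi2\operatorname{cl}\big(2m(\ell_i-\vartheta^*)\big),\qquad\tilde o(b)_B=\prod_{i\in B}\sin\alpha_i\prod_{i\notin B}\cos\alpha_i.$$

At least $N$ of the $\alpha_i$ equal $\pi/2$, since otherwise the defining sum would be at most $N-\frac12$. So $\tilde o$ is a nonnegative unit vector in $\mathbb R^{\mathcal B}$, and it is $10m^2$-Lipschitz. Let $o(b)$ be its average over the ball of radius $1/(100m^2)$ around $b$. Uniform measures on two such balls are at total variation distance at most $Cm^3\|b-b'\|$, which gives (c).

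On $G$ we have $\sum c_i(1)\ge W\ge N+\frac12$. So $\vartheta^*\ge\vartheta(1)$, and (4) applies to $\vartheta^*$. In the setting of (d), (2) gives $|\beta_j|\le1/(20m)$ for $j\notin S$. Therefore $\ell_j<\vartheta^*$ for these $j$ throughout the ball of radius $1/(5m)$ around $p$. On that ball, $\tilde o$ is supported on subsets of $S$ and depends only on $(\ell_i)_{i\in S}$, which the reflection preserves. The ball contains the averaging balls of both $p$ and $p^S$, so (d) follows. ∎

The map $o$ varies too quickly to be used directly. We therefore stretch $G$ gradually, until $o$ varies slowly along the stretched copy. Put $k=\lceil3\log n\rceil$ and consider the truncated feature map of the Gaussian kernel,

$$\phi(a)=e^{-\|a\|^2/2}\big(a^{\otimes l}/\sqrt{l!}\big)_{0\le l\le l_0}.$$

For $l_0=\infty$ we have $\langle\phi(a),\phi(a')\rangle=e^{-\|a-a'\|^2/2}$. Differentiating this identity bounds $\phi$ and its first two derivatives by absolute constants, and truncation preserves these bounds. The discarded tail tends to zero in $C^1$ on bounded sets. We can thus fix a finite $l_0$ such that $\|\phi(a)-\phi(a')\|\ge\frac12\min\{1,\|a-a'\|\}$ on the ball of radius $10\bar R2^k$.

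For a clock variable $\tau$, put $\rho=(1+(\tau-1)_+^2)^{1/4}$. Then $|\rho'|\le C/\rho$ and $|\rho''|\le C/\rho^2$. We work in the range $\rho<2k$ and define

$$\Psi(\tau,p)=\Big(p,\ \big(j\,\psi(\rho-j)\,\phi(2^jp)\big)_{j=1}^k,\ k\,\psi(\rho-k-1)\,o(p)\Big).$$

Let $\kappa=\rho\,2^{\min\{\rho,k\}}$. Only feature blocks with $j<\rho$ are nonzero, and only one block changes with $\tau$ at a time. Geometric sums and Lemma A.4(c) give, with second derivatives understood almost everywhere,

$$\begin{gathered}\|\partial_\tau\Psi\|\le C,\qquad\|\partial_p\Psi\|\le C\kappa,\\ \|\partial_\tau^2\Psi\|\le C/\rho,\qquad\|\partial_\tau\partial_p\Psi\|\le C\kappa/\rho,\qquad\|\partial_p^2\Psi\|\le C\kappa^2/\rho.\end{gathered}\tag{5}$$

For $\|p\|,\|p'\|\le10\bar R$ we also have

$$\|\Psi(\tau,p')-\Psi(\tau,p)\|\ge c\min\{\rho,\kappa\|p'-p\|\}.\tag{6}$$

To see this, use the first block if $\rho<2$, and feature block $j=\min\{\lfloor\rho\rfloor-1,k\}$ otherwise. In particular, (6) holds without the last block.

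Let $X$ be the space of points $x=(\tau,q)$, with $q$ in the target space of $\Psi$. Let $X(S)$ be the subspace in which $\tau$ is arbitrary, the first block of $q$ lies in $V_S$, the feature blocks lie in $\bigoplus_lV_S^{\otimes l}$, and the last block is supported on subsets of $S$. Define

$$D(\tau,q)=\min_{p\in G}\|q-\Psi(\tau,p)\|^2.$$

**Lemma A.5.** *There is $\delta\in(0,1/20]$ such that the following hold on $\{D<\delta^2\rho^2\}$. The minimizer $p$ is unique. With $e=q-\Psi(\tau,p)$, we have $\nabla_qD=2e$ and $\partial_\tau D=-2\langle e,\partial_\tau\Psi\rangle$, and $\nabla D$ is locally $C$-Lipschitz. If $x\in X(S)$, then $\nabla D(x)\in X(S)$.*

*Proof.* Constants in this proof do not depend on $\delta$. For a minimizer $p$, the vector $(\partial_p\Psi)^\top e$ is normal to $G$ and has norm at most $C\delta\rho\kappa$. Let $p'\in G$ or $p'=p^S$, and put $Y=\Psi(\tau,p')-\Psi(\tau,p)$. Taylor's formula, Lemma A.4(b) and $\rho\le\kappa$ give $\langle e,Y\rangle\le C\delta\kappa^2\|p'-p\|^2$. By (6), whenever $\|Y\|<c\rho$,

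$$\kappa\|p'-p\|\le C\|Y\|\quad\text{and}\quad\langle e,Y\rangle\le C\delta\|Y\|^2.\tag{7}$$

*Smoothness.* Take a second point $(\tau',q')$ of the region at distance $d\le\delta$, with a minimizer $p'$ and residual $e'$. The values of $\rho$ and $\kappa$ at the two points are comparable. We have $e-e'=Y+O(d)$, so $\|Y\|\le C\delta\rho$ and (7) applies for small $\delta$.

By (5), replacing $\tau$ by $\tau'$ changes $Y$ by at most $Cd\|Y\|/\rho$. Adding the second inequality of (7) at the two points gives

$$\langle e-e',Y\rangle\le C\delta\|Y\|^2+Cd\|Y\|.$$

Hence $\|Y\|\le Cd$ and $\kappa\|p'-p\|\le Cd$. Taking $d=0$ proves uniqueness, and Danskin's theorem gives the gradient formulas. Between the two points, $e$ changes by at most $Cd$ and $\partial_\tau\Psi$ by at most $Cd/\rho$. This proves the Lipschitz bound.

*Invariance.* Let $x\in X(S)$ and $p'=p^S$. The reflection acts isometrically on each tensor power and fixes $V_S^{\otimes l}$. So, ignoring the last block, $q$ is equidistant from $\Psi(\tau,p)$ and $\Psi(\tau,p')$. By (6), $\kappa\|p'-p\|\le C\delta\rho$.

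If the last block of $\Psi$ is nonzero, then $\kappa=\rho2^k$, so $\|p'-p\|\le Cn^{-3}$ and Lemma A.4(d) gives $o(p)=o(p')$. In all cases, then, $\|e-Y\|=\|e\|$. Now (7) gives $\|Y\|^2=2\langle e,Y\rangle\le C\delta\|Y\|^2$, so $p=p'\in V_S$. By Lemma A.4(d) again, $(0,e)\in X(S)$. ∎

**Lemma A.6.** *There are a linear map $\mathcal O:X\to\mathbb R^{\mathcal B}$ of norm at most $CR$, functions $\varphi_0$ and $(\varphi_i)_{i\in H}$ on $X$ that vanish for $\|x\|\ge2$, and a constant $c_1>0$ with the following properties. Write $\bar\varphi=\varphi_0+\frac1m\sum_{i\in H}\varphi_i$.*

*(a) $\varphi_0$ is $CR$-smooth, each $\varphi_i$ with $i\in H$ is $C\sqrt N$-smooth, and $|\bar\varphi|\le C$.*

*(b) $X(S)$ is invariant for $\varphi_0$ and for each $\varphi_i$ with $i\in S$. The map $\mathcal O$ sends $X(S)$ to vectors supported on subsets of $S$, and $\mathcal O^\top$ sends such vectors to $X(S)$.*

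*(c) If $\|x+\nabla\bar\varphi(x)\|\le c_1$, then $\|x\|\le1$, $\|\mathcal Ox\|\le2$ and $\|(\mathcal Ox)_+\|\ge1/2$.*

*Proof.* Put $\chi=\psi(2-4D/(\delta\rho)^2)$. By Lemma A.5, $\nabla\chi$ is bounded by $C/\rho$ and is locally $C/\rho^2$-Lipschitz. Where $0<\chi<1$ we have $\|e\|\ge\delta\rho/2$. Hence

$$|\partial_\tau\chi|\le C\|\nabla_q\chi\|,\qquad\min\{\chi,1-\chi\}\le C\rho\|\nabla_q\chi\|.\tag{8}$$

Let $\tau_*=1+(k+2)^2\le10R$. Choose a function $\lambda(\tau)\ge0$, supported on $[-2,3\tau_*]$ and nondecreasing for $\tau\le1$, with $\lambda'=2$ on $[-1,\tau_*]$ and $|\lambda'|,|\lambda''|\le C$. On its support, $\rho<2k$ and $\lambda\le C\rho^2$. So $\lambda\chi$, extended by zero, is $C$-smooth on $X$. It vanishes for $\|x\|\ge12\bar R$.

Write $q=(b,z)$, where $b$ is the first block, and let $v$ be the last block. For a large constant $\Lambda$ define

$$\Phi_0(q)=\frac{\|b\|^2-2\langle b^*,b\rangle}{2\bar R}+\sqrt{1+\|z\|^2},\qquad\Phi=\Phi_0+\Lambda\big(\sqrt{1+\tau^2}-\lambda\chi\big).$$

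Descent advances the clock inside the tube $\{\chi=1\}$ and rewinds it where $\chi=0$. Suppose $\|\nabla\Phi(x)\|\le\delta/4$. We exclude three cases.

*Case 1: $\tau\le1$.* Here $\Psi=(p,0)$ and $\partial_\tau\chi=0$. The gradient $\nabla_q\Phi$ is $\nabla\Phi_0$ plus a nonnegative multiple of $e=(b-p,z)$. The vector $b-p$ is normal to $G$, so Lemma A.4(a) gives $\langle\nabla\Phi_0,e\rangle\ge0$. Hence $\|\nabla\Phi_0\|\le\delta/4$. This forces $b\in G$ and $\|z\|\le\delta/2$, so $\chi=1$. Then $\partial_\tau\Phi=\Lambda(\tau/\sqrt{1+\tau^2}-\lambda')\le-\Lambda/2$, a contradiction.

*Case 2: $\tau\ge1$ and $\lambda\chi=0$.* The nonnegative function $\lambda\chi$ has zero gradient here. So $\partial_\tau\Phi\ge\Lambda/\sqrt2$, a contradiction.

*Case 3: $1\le\tau\le\tau_*$ and $\chi>0$.* Here $\|\nabla\Phi_0\|\le C$, so $\lambda\|\nabla_q\chi\|\le C/\Lambda$. Since $\lambda\ge\rho$, (8) shows that $\chi$ is within $C/\Lambda$ of 0 or 1, and that $\lambda|\partial_\tau\chi|\le C/\Lambda$. For large $\Lambda$,

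$$\frac{|\partial_\tau\Phi|}{\Lambda}=\Big|\frac\tau{\sqrt{1+\tau^2}}-2\chi-\lambda\partial_\tau\chi\Big|\ge\frac12,$$

again a contradiction.

Thus $\tau>\tau_*$ and $\lambda\chi>0$. The last block of $\Psi$ then equals $k\,o(p)$, and $\|v/k-o(p)\|\le2\delta\le0.1$.

It remains to rescale. For $\|x\|\ge12\bar R$,

$$\langle\nabla\Phi,x\rangle\ge\|b\|^2/\bar R-8\|b\|+\|z\|+|\tau|-2\ge\|x\|-22\bar R.$$

So $\Phi_1(x)=\Phi(40\bar Rx)/(40\bar R)$ has radial derivative at least $0.4$ for $\|x\|\ge1$. It is $CR$-smooth, and $|\Phi_1|\le M$ on $\{\|x\|\le2\}$ for a constant $M\ge1$. Define

$$\bar\varphi=\gamma(x)\Big(\frac{\Phi_1(x)}{2M}-\frac{\|x\|^2}2\Big),\qquad\varphi_i=-\frac{5r}{2M}\gamma(x)\langle a_i,b\rangle,\qquad\mathcal Ox=\frac{40\bar R}k\,v.$$

The function $\varphi_0=\bar\varphi-\frac1m\sum_{i\in H}\varphi_i$ is $\bar\varphi$ with the term containing $b^*$ removed. Part (a) follows from the formulas, and (b) follows from Lemma A.5. By Proposition A.8, the gradient of $\frac12\|x\|^2+\bar\varphi$ has norm at least $0.2/M$ for $\|x\|\ge1$. So (c) holds with $c_1=\delta/(8M)$. ∎

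We now join the nodes. An iterate may be spread over many branches, so each node runs at a scale equal to its own amplitude.

For an $\ell$-smooth function $\varphi$ supported in a ball of radius $C$ around the origin, put $\varphi^\sharp(\alpha,x)=\alpha^2\varphi(x/\alpha)$ if $\alpha>0$, and $\varphi^\sharp=0$ otherwise. For $\alpha>0$ and $x'=x/\alpha$,

$$\nabla\varphi^\sharp=\alpha\big(2\varphi(x')-\langle\nabla\varphi(x'),x'\rangle,\ \nabla\varphi(x')\big).\tag{9}$$

The vector in parentheses is a $C\ell$-Lipschitz function of $x'$ with the same bounded support. So $\varphi^\sharp$ is $C\ell$-smooth everywhere, with $|\varphi^\sharp|\le C\ell\alpha_+^2$ and $\|\nabla\varphi^\sharp\|\le C\ell\alpha_+$.

Each internal node $\omega$ gets a variable $x_\omega\in X_\omega$ and the objects of Lemma A.6. Each non-root node gets a scalar variable $\alpha_\omega$, and the root has the fixed amplitude 2. Let $w_\omega$ list the amplitudes of the children of $\omega$. Let $w^l$ list all amplitudes at depth $l$, and put $s_l=\|w^l_+\|$, so that $s_0=2$. Define

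$$\operatorname{link}_\omega(x,w)=-c_2\,\gamma(x)\,\gamma(\mathcal O_\omega x/2)\,\gamma(Rw)\,\langle\mathcal O_\omega x,w\rangle.$$

This function is $CR$-smooth, and its value and gradient are bounded by $Cc_2$. Fix $c_2>0$ so that this bound is at most $c_1/2$.

For a constant $\Lambda'\ge1$ chosen below, define $\mathcal J$ by $\mathcal J(0)=0$ and

$$\mathcal J'(s)=-\Lambda'\min\{Rs,1\}\ \ (0\le s\le2),\qquad\mathcal J'(s)=\Lambda'(2s-5)\ \ (s\ge2).$$

With $\varphi_{\omega,i}=0$ for $i\in[n]\setminus H_\omega$, set

$$\begin{aligned}F_0&=\tfrac12\sum_\omega\|x_\omega\|^2+\sum_{l=1}^T\Big(\mathcal J(s_l)+\tfrac{\Lambda'R}2\|w^l_-\|^2\Big),\\ \Gamma_l&=\psi(s_{l-1}-1)\,\psi(4-s_{l-1})\,\psi\Big(2-2\sum_{j\ge l}s_j^2\Big),\\ F_i&=F_0+\sum_{l=1}^T\Gamma_l\sum_{\operatorname{depth}(\omega)=l-1}\Big[\Big(\varphi_{\omega,0}+\tfrac n{|H_\omega|}\varphi_{\omega,i}\Big)^{\!\sharp}(\alpha_\omega,x_\omega)+\operatorname{link}_\omega^\sharp(\alpha_\omega,x_\omega,w_\omega)\Big].\end{aligned}$$

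Let $F=\frac1n\sum_{i=1}^nF_i$. For an order $\pi$ and a time $t$, define a subspace $\mathcal K_t$ as follows. Nodes that have not opened have $\alpha_\omega=0$ and $x_\omega=0$. Open internal nodes have $x_\omega\in X_\omega(S_\omega)$, where $S_\omega=H_\omega\cap\{\pi_{t(\omega)},\dots,\pi_t\}$. These subspaces increase with $t$.

**Lemma A.7.** *For suitable constants $\Lambda'$ and $c_3\in(0,1]$:*

*(a) Each $F_i$ is $CR$-smooth, the value and gradient of $F_i-F_0$ are bounded by $CR$, $|F(0)|\le C$, and $F\ge-CT$.*

*(b) $\mathcal K_t$ is invariant for $F_{\pi_t}$.*

*(c) $\|\nabla F\|>c_3$ wherever $s_T<2$.*

*Proof.* (a) The gates $\Gamma_l$ are $C$-smooth and $C$-Lipschitz. If $\Gamma_l>0$, then $1<s_{l-1}<4$ and $s_j<1$ for all $j\ge l$. So at most one gate is positive at any point, and the other terms vanish together with their gradients.

By the price bound, each bracket in $F_i$ is $CR$-smooth. Brackets on one level use disjoint variables, and $\sum(\alpha_\omega)_+^2\le16$ on that level when its gate is positive. This proves the first two claims. The others follow from $|\bar\varphi_\omega|+|\operatorname{link}_\omega|\le C$ and $\mathcal J\ge-3\Lambda'$.

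(b) The gradients of $F_0$ and $\Gamma_l$ preserve $\mathcal K_t$. A node that has not opened contributes no gradient, since $\alpha_\omega=0$. For an open node, $\pi_t\in H_\omega$ implies $\pi_t\in S_\omega$, and the child $(\omega,B)$ is open exactly when $B\subseteq S_\omega$. Now apply Lemma A.6(b).

(c) Suppose $\|\nabla F\|\le c_3$, and let $w$ denote all the amplitude variables. We first show that $\|\nabla_w(F-F_0)\|\le C_1$, with $C_1$ independent of $\Lambda'$.

Only one level contributes. Differentiating its gate gives at most $C$, and so does differentiating its links in the variables $w_\omega$. The bracket of $\omega$ vanishes unless $\|x_\omega\|\le2\alpha_\omega$. Its $x_\omega$-gradient, averaged over $i$ and multiplied by the gate, is $\nabla_{x_\omega}F-x_\omega$. By (9), the corresponding $\alpha_\omega$-derivative is at most $C(\alpha_\omega)_++2\|\nabla_{x_\omega}F\|$ in absolute value. Summing squares over the level proves the claim.

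Take $\Lambda'=2(C_1+1)$, so that $\|\nabla_wF_0\|\le\Lambda'/2$. Then each $s_l$ lies in $[0,1/R]$ or in $[2,3]$. Suppose $s_T<2$, and let $l-1$ be the last depth with $s_{l-1}\ge2$. For $j\ge l$ we have $\nabla_{w^j}F_0=-\Lambda'R|w^j|$, with the absolute value taken coordinatewise. Hence $R^2\sum_{j\ge l}\|w^j\|^2\le1/4$. It follows that $\Gamma_l=1$ and $\nabla\Gamma_l=0$.

Give each node at depth $l-1$ the weight $(\alpha_\omega)_+^2$. The total weight is at least 4. Nodes with $R\|w_\omega\|>\alpha_\omega$ have total weight at most 1. So do nodes with $\|\nabla_{x_\omega}F\|>c_1\alpha_\omega/2$, provided $c_3\le c_1/2$.

Each remaining node of positive weight satisfies the hypothesis of Lemma A.6(c) at $x_\omega/\alpha_\omega$. All cutoffs in its link therefore equal 1 and have zero gradient. Coordinatewise,

$$\nabla_{w_\omega}F=-c_2\mathcal O_\omega x_\omega-\Lambda'R|w_\omega|\le-c_2\mathcal O_\omega x_\omega.$$

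Thus $\|\nabla_{w_\omega}F\|\ge c_2\alpha_\omega/2$. These nodes have total weight at least 2, so $\|\nabla F\|^2\ge c_2^2/2$. This is a contradiction if $c_3\le c_2/2$. ∎

**Proof of Theorem 4.8.** *The instance.* Let $\mathbb R^d$ be the domain of $F$. Only finitely many subspaces $\mathcal K_t$ occur as the order and the time vary. For each $i$, apply Proposition A.9 with tolerance $c_3/2$ to $F_i-\frac12\|\cdot\|^2$ and all the subspaces $\mathcal K_t$ with $\pi_t=i$. We obtain $CR$-smooth functions $\tilde F_i$ and a radius $\varrho\in(0,1]$ such that

$$\tilde F_{\pi_t}(x)=\tilde F_{\pi_t}(\Pi_{\mathcal K_t}x)\quad\text{whenever }\operatorname{dist}(x,\mathcal K_t)<\varrho.\tag{10}$$

Let $U:\mathbb R^d\to\mathbb R^{d'}$ be a uniformly random linear isometry. Put $\hat F_i(x)=\frac12\|x\|^2+\tilde F_i(U^\top x)$, and let $\hat F$ be the mean. Then $\hat F(x)\ge F(U^\top x)-1$, and $U^\top\nabla\hat F(x)$ is within $c_3/2$ of $\nabla F(U^\top x)$.

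The formula for $F_0$ and Lemma A.7(a) give $\langle\nabla\hat F(x),x\rangle\ge\|x\|^2-C(R+\sqrt T)\|x\|$. So there is a radius $B_0\ge1$, independent of $d'$, beyond which the radial derivative of $\hat F$ is at least 1. There we also have $|\hat F_i|\le C_2R\|x\|^2$ and $\|\nabla\hat F_i\|\le C_2R\|x\|$, for a constant $C_2\ge1$. Define

$$f_i(x)=\gamma(x/B_0)\hat F_i(x)+\big(1-\gamma(x/B_0)\big)C_2R\|x\|^2.$$

These functions are $CR$-smooth. Their gradients are within $CR$ of the gradient of their mean $\bar f$, and $\bar f(0)-\inf\bar f\le CT$. By Proposition A.8, $\|\nabla\bar f\|\ge1$ for $\|x\|\ge B_0$. We take $g=\mu y^2/2$, so queries to $g$ carry no information.

*The algorithm stays near $\mathcal K_t$.* Fix the orders and the algorithm's randomness. Consider an ideal run in which visit $t$ is answered with $\tilde F_{\pi_t}\circ\Pi_{\mathcal K_t}$ in place of $\tilde F_{\pi_t}$. Treat the output as one more query at visit $t_*$.

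In this run, a query $x$ at visit $t$ is determined by the restriction of $U$ to $\mathcal K_t$. Given that restriction, $U$ is a uniform isometry from $\mathcal K_t^\perp$ into $(U\mathcal K_t)^\perp$. If $\|x\|\le2B_0$, Markov's inequality bounds the conditional probability of $\operatorname{dist}(U^\top x,\mathcal K_t)\ge\varrho$ by

$$\frac{4B_0^2d}{(d'-d)\varrho^2}.$$

There are at most $n^{2t_*}(Qt_*+1)$ queries over all choices of the first $t_*$ terms of the orders. For large $d'$, with probability at least $3/4$, none of these events occurs. By (10), every real run then equals its ideal run, since answers outside the ball of radius $2B_0$ do not depend on $U$.

*The output.* Suppose this happens and no leaf has opened. If $\|\hat x\|<B_0$, then $s_T<1$ at $U^\top\hat x$, so Lemma A.7(c) gives $\|\nabla\bar f(\hat x)\|>c_3/2$. The same bound holds if $\|\hat x\|\ge B_0$. By averaging, some fixed $U$ retains probability at least $3/4$.

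Finally, replace $f_i(x)$ by $(4\epsilon\lambda/c_3)f_i(x/\lambda)$, where $\lambda=CR\epsilon/L$ with $C$ large. The components become $L$-smooth, their deviations are at most $CR\epsilon$, the initial gap is at most $CTR\epsilon^2/L$, and the gradient bound becomes $2\epsilon$. Taking $C_0$ large gives Assumptions 4.1–4.4. ∎

**Proposition A.8.** *Suppose that on $\{B_0\le\|x\|\le2B_0\}$ a $C^1$ function $F$ satisfies $F\le M\|x\|^2$ and has radial derivative at least $a$, where $0<a\le2MB_0$. Then $\gamma(x/B_0)F+(1-\gamma(x/B_0))M\|x\|^2$ has radial derivative at least $a$ for all $\|x\|\ge B_0$.*

*Proof.* The radial derivative is a convex combination of those of $F$ and $M\|x\|^2$, plus the product of $F-M\|x\|^2$ and the radial derivative of the cutoff. This product is nonnegative. ∎

**Proposition A.9.** *Let $F$ be $\ell$-smooth on $\mathbb R^d$, and take finitely many invariant subspaces. For every $\eta>0$ there are $\varrho>0$ and a $2\ell$-smooth function $\tilde F$, within $\eta$ of $F$ in value and gradient, such that $\tilde F=\tilde F\circ\Pi_K$ on the $\varrho$-neighborhood of each of these subspaces $K$.*

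*Proof.* Close the family under intersections, which preserves invariance. We modify $F$ once for each subspace, in order of increasing dimension.

At the step for $K$, put $t=\operatorname{dist}(x,K)$ and $\Theta=F\circ\Pi_K-F$. Invariance gives $\nabla(F\circ\Pi_K)(x)=\nabla F(\Pi_Kx)$. Hence $|\Theta|\le\ell t^2/2$ and $\|\nabla\Theta\|\le\ell t$, where $\ell$ is the current smoothness constant.

Given $\eta',t_0>0$, choose a cutoff $\theta(t)\in[0,1]$ that equals 1 near zero, vanishes for $t\ge t_0$, and satisfies $|t\theta'|,|t^2\theta''|\le\eta'$. A slowly varying function of $\log t$ does this. Replace $F$ by $F+\theta\Theta$, whose gradient is

$$(1-\theta)\nabla F(x)+\theta\nabla F(\Pi_Kx)+\Theta\,\theta'(t)\,\frac{x-\Pi_Kx}t.$$

The new function is $(1+C\eta')\ell$-smooth, and near $K$ it depends only on $\Pi_Kx$. The changes in value and gradient tend to zero uniformly as $t_0\to0$.

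Let $K'$ be another subspace of the family. If $K'\supset K$, then $K'$ has not been processed yet, and the displayed formula shows that it stays invariant.

Otherwise $K\cap K'$ is a proper subspace of $K$ and was processed earlier. So $F=F\circ\Pi_{K\cap K'}$ on a uniform neighborhood of $K\cap K'$, and $\Theta=0$ there. For small $t_0$, this neighborhood contains every point within $t_0$ of both $K$ and $K'$. Thus $F$ is unchanged within distance $t_0$ of $K'$. This preserves the invariance of $K'$ and any flattening already done near it.

There are finitely many steps, so choosing $\eta'$ and $t_0$ small enough at each step completes the proof. ∎
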